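# One Random Cut per Leaf: The Optimal Accuracy of Differentially Private Trees of Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Space partitioning algorithms for private synthetic data see their input only through noisy point counts of nested or disjoint bins. We ask how accurately such counts can determine the Gaussian kernel density of $n$ records in dimension $d\ge 3$, when the bin shapes, the noise and the post-processing are all unrestricted. The answer is $\Theta((\epsilon n)^{-1/2-1/d})$, both uniformly and in maximum mean discrepancy. The usual KD-tree with midpoint cuts falls short: its optimal rate is $\Theta((\epsilon n)^{-2/d})$. One additional random cut in each leaf closes the gap. With hyperplane cuts, the error and the time to release the density depend polynomially on $d$, and $d$ in the exponent can be replaced by the intrinsic dimension of the data. Our lower bound extends to approximate privacy and to forests, and shows that error of order $1/(\epsilon n)$ requires at least $d/2$ trees.

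## 1 Introduction

A differentially private synthetic dataset allows sensitive records to be analysed repeatedly at a single privacy cost. One of the most transparent ways to produce it is to partition the space recursively, count the records in each bin, and add noise. Kreačić et al. (2023) follow this approach with a KD-tree. They split a bin at its midpoint while its noisy count is large, place the synthetic points at the centers of the leaves, and measure utility by the distance between kernel densities.

Many parts of this recipe could be changed. The bins could have other shapes, the splitting rule could be more elaborate, and the synthetic points could be any function of the counts. In this paper we ask how far all such changes can go: *how much does a tree of noisy counts know about the kernel density?*

### 1.1 Related work

Kreačić et al. (2023) prove utility bounds for a fixed grid and evaluate their adaptive tree experimentally. They leave open the utility of the adaptive tree and lower bounds for their approach, and they conjecture that projection based hashing would improve their bounds. Earlier private spatial trees, designed for range queries, include those of Cormode et al. (2012) and PrivTree (Zhang et al., 2016).

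The best guarantees we know for trees of counts on arbitrary data come from the Wasserstein distance, which dominates both of our metrics. He et al. (2023) obtain $O((\epsilon n)^{-1/d})$. He (2026) and Zare Moayedi et al. (2026) replace $d$ by an intrinsic dimension $s$, the former up to logarithms.

Other mechanisms add noise to averages of smooth features. For fixed $d$, they reach error $1/(\epsilon n)$ up to logarithms. Wagner et al. (2023) prove this pointwise under pure privacy, and Ding et al. (2026) prove it in maximum mean discrepancy under approximate privacy. Both constructions take time exponential in $d$. In time polynomial in $d$, random Fourier features give pointwise error $O((\epsilon n)^{-1/2})$ under pure privacy (Wagner et al., 2023), and Mahabadi et al. (2026) give a faster version.

Lower bounds for private counting on trees (Ghazi et al., 2022) concern the accuracy of the counts of a given tree. Here the tree is a measuring device that the algorithm chooses. We know of no earlier lower bound that covers all such choices.

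### 1.2 Our contribution

Write $N=\epsilon n$. For fixed $d\ge3$, the worst-case errors are as follows.

| Mechanisms | Previous upper bound | This paper |
|---|---|---|
| Midpoint KD-trees | $O(N^{-1/d})$ | $\Theta(N^{-2/d})$ |
| All trees | $O(N^{-1/d})$ | $\Theta(N^{-1/2-1/d})$ |
| All trees, data of integer dimension $s\ge3$ | $O(N^{-1/s})$ | $\Theta(N^{-1/2-1/s})$ |
| Forests of $k$ trees, $k$ fixed | | $\Omega(N^{-1/2-k/d})$ |

- No stopping rule or post-processing frees a top-down midpoint tree from the curse of dimensionality (Theorem 4).
- One random cut per leaf gives error $o(N^{-1/2})$ on every dataset (Theorem 7). The cut can be a random hyperplane, which supports the conjecture of Kreačić et al.
- For data of bounded intrinsic dimension, we release the density in near-linear time and improve on the $N^{-1/2}$ rate of random features once $N$ exceeds a polynomial in $d$ (Theorem 9).
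- No tree has a better rate, even with adaptively chosen bins of arbitrary shape (Theorem 10). Trees are therefore polynomially less accurate than unrestricted mechanisms.

Several ingredients are classical. The exponent $1/2+1/d$ is that of stratified Monte Carlo integration (Haber, 1966). Our two cuts come from the expansion behind the Hlawka–Zaremba identity (Zaremba, 1968), and from the halfspace representation of Barron (1993) applied to Fourier features (Rahimi and Recht, 2007). Geometric privacy budgets appear in Cormode et al. (2012), and the final fitting step follows He et al. (2023).

### 1.3 Background

#### 1.3.1 Kernel density and RKHS distance

Let $K(x,y)=e^{-|x-y|^2/2}$, where $|\cdot|$ is the Euclidean norm. Other bandwidths follow by rescaling. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$, and let $\phi(x)=K(x,\cdot)$.

The kernel density $\mathrm{KD}_P$ of a dataset $P$ is the average of $\phi(p)$ over its records. Synthetic datasets may carry nonnegative weights that sum to one. The maximum mean discrepancy is $\mathrm{MMD}(P,Q)=\|\mathrm{KD}_P-\mathrm{KD}_Q\|_{\mathcal H}$. We have
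$$\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\le \mathrm{MMD}(P,Q),\qquad \|\phi(x)-\phi(x')\|_{\mathcal H}\le|x-x'|.$$
Thus upper bounds on MMD and lower bounds on the uniform error apply to both metrics.

#### 1.3.2 Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(P)\in E]\le e^\epsilon\Pr[\mathcal M(P')\in E]+\delta$$
for every event $E$ and all datasets $P,P'$ that differ by replacing one record. When $\delta=0$ we write $\epsilon$-DP.

Iterating the definition gives *group privacy*: if at most $1/\epsilon$ records are replaced, the inequality holds with factor $e$ and additive term $e\delta/\epsilon$. We write $\mathrm{Lap}(b)$ for centered Laplace noise of scale $b$, which has variance $2b^2$.

## 2 Problem formulation

The input $P$ consists of $n$ records in a public cube $\Omega=[0,R]^d$. Throughout, $d\ge3$, $R\ge1$, $0<\epsilon\le1$ and $N=\epsilon n\ge2$. The number of records in a set $S$ is $n(S)$. The letters $c,C$ denote positive constants that depend only on their subscripts.

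**Definition 2.** A *count mechanism* draws a random seed and then makes finitely many queries. At step $t$, using the seed and the earlier answers, it chooses a Borel set $S_t$ and a family of densities $g_t(\cdot\mid 0),g_t(\cdot\mid1),\dots$ with respect to a common measure. It receives a fresh sample $Y_t\sim g_t(\cdot\mid n(S_t))$. The *transcript* $T$ consists of the seed and the answers, and the output is any function of $T$.

The mechanism is a *$k$-forest mechanism* if, on every run, the queried sets can be divided into $k$ laminar families. A family is *laminar* if any two of its sets are nested or disjoint. A *tree mechanism* has $k=1$. We call a count mechanism private if its transcript is.

An answer may be a noisy count or only a noisy decision to split. The definition covers PrivTree, the hierarchical mechanism of He et al. (2023), and both algorithms of Kreačić et al. with a public root cube. It does not cover noisy sums of coordinates, medians chosen by the exponential mechanism, or separate randomization of each record.

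With respect to a measure that does not depend on $P$, the transcript has density
$$\mathcal L_T(P)=\prod_t g_t\big(Y_t\mid n(S_t)\big).\tag{1}$$
Our task is to find the smallest worst-case expected error of a private tree mechanism.

## 3 Our algorithms

We consider (i) trees with midpoint cuts only, and (ii) the same trees with a random cut in each leaf.

### 3.1 Midpoint cuts

The *cell* of depth $0$ is $\Omega$. Put $w_\ell=R2^{-\lfloor \ell/d\rfloor}$. A cell $B$ of depth $\ell$ has a lower corner $a_B$ and lies in $a_B+[0,w_\ell]^d$. With $i=1+(\ell\bmod d)$, its children are
$$B^+=\{x\in B: x_i>a_{B,i}+w_\ell/2\}\qquad\text{and}\qquad B\setminus B^+.$$
The second child keeps the corner $a_B$. For any finite tree of cells, telescoping along the path of each record gives
$$\mathrm{KD}_P=\phi(0)+\frac1n\sum_{B\text{ internal}}n(B^+)\big(\phi(a_{B^+})-\phi(a_B)\big)+\frac1n\sum_{B\text{ leaf}}\ \sum_{p\in P\cap B}\big(\phi(p)-\phi(a_B)\big).\tag{2}$$

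**Definition 3.** An *$\epsilon$-midpoint mechanism* is a count mechanism that queries only cells, in order of nondecreasing depth. It is defined on datasets of every size, with $n$ as a fixed parameter, and its transcript satisfies the $\epsilon$-DP inequality when one record is added or deleted.

The adaptive algorithm of Kreačić et al., run level by level, has this form. So do PrivTree and the mechanism of He et al. (2023) on these cells.

**Theorem 4 (Optimal trade-off for midpoint cuts).** *Some $\epsilon$-DP, $\epsilon$-midpoint mechanism satisfies $\mathbb E\,\mathrm{MMD}(P,Q)\le C_{d,R}N^{-2/d}$ for all $P$. Conversely, if $N\ge C_{d,R}$, every $\epsilon$-midpoint mechanism has an input $P\in\Omega^n$ with*
$$\mathbb E\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\ge c\,d^{-1/2}N^{-2/d}.$$

*Proof sketch.* The full proof is in Appendix B. For the upper bound, use noisy counts in (2) for a complete tree with about $N^2$ leaves, and drop the last sum. For the lower bound, hide about $N$ small clusters among about $N^2$ cells. Moving all clusters in the same direction within their cells changes the kernel density by about $N^{-2/d}$, but barely changes the law of the transcript. ∎

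### 3.2 Random cuts

The lower bound above relies on all rounding errors pointing the same way. We prevent this by estimating the last sum in (2) without bias. A *cut* of a leaf $B$ is a random set $S_B\subseteq B$ together with a random function $\psi_B$. For a leaf of depth $\ell$, write $a=a_B$ and $w=w_\ell$.

**Box cut.** Choose a nonempty $I\subseteq[d]$ uniformly. Choose $u_i$ independently and uniformly in $[0,w]$ for $i\in I$, and set $u_i=0$ otherwise. With $\partial_I=\prod_{i\in I}\partial_i$, let
$$S_B=\{x\in B: x_i>a_i+u_i\text{ for all }i\in I\},\qquad \psi_B=(2^d-1)\,w^{|I|}\,\partial_I\phi(a+u).$$

**Hyperplane cut.** Choose $\omega\sim\mathcal N(0,I_d)$, put $h=w\|\omega\|_1$, and choose $t$ uniformly in $[0,h]$. Let
$$S_B=\{x\in B:\omega\cdot(x-a)>t\},\qquad \psi_B(y)=-2h\sin\big(\omega\cdot(a-y)+t\big).$$

**Lemma 5 (Cuts are unbiased).** *For both cuts, all $x\in B$ and all $y\in\mathbb R^d$,*
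$$\mathbb E\big[\mathbf 1\{x\in S_B\}\,\psi_B(y)\big]=K(x,y)-K(a,y).$$

*Proof.* The fundamental theorem of calculus in each coordinate gives
$$\phi(x)-\phi(a)=\sum_{I\ne\emptyset}\int_{[0,w]^I}\partial_I\phi(a+u)\,\mathbf 1\{a_i+u_i<x_i\text{ for all }i\in I\}\,du,$$
which is the claim for box cuts.

For hyperplane cuts, put $\theta=\omega\cdot(a-y)$ and $v=\omega\cdot(x-a)\le h$. Then $K(x,y)-K(a,y)=\mathbb E[\cos(\theta+v)-\cos\theta]$. The integrand is unchanged under $\omega\mapsto-\omega$, so this equals
$$2\,\mathbb E\big[(\cos(\theta+v)-\cos\theta)\mathbf 1\{v>0\}\big]=-2\,\mathbb E\int_0^h\sin(\theta+t)\mathbf 1\{t<v\}\,dt.\qquad∎$$

> **Algorithm 1: Adaptive binning with random cuts**
>
> *Input:* dataset $P$, maximal depth $L$, budgets $\epsilon_0,\dots,\epsilon_L$.
>
> 1. Visit $\Omega$. When a cell $B$ of depth $\ell$ is visited, visit both its children if $\ell<L$ and $n(B)+\mathrm{Lap}(1/\epsilon_\ell)>3/\epsilon_\ell$. Otherwise make $B$ a leaf.
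> 2. For each internal cell, set $S_B=B^+$ and $\psi_B=\phi(a_{B^+})-\phi(a_B)$.
> 3. For each leaf, draw an independent cut $(S_B,\psi_B)$.
> 4. For each visited cell $B$ of depth $\ell$, draw fresh noise $\xi_B\sim\mathrm{Lap}(1/\epsilon_\ell)$. Form
> $$\hat f=\phi(0)+\frac1n\sum_{B\text{ visited}}\big(n(S_B)+\xi_B\big)\psi_B.$$
> 5. Output a weighted dataset $Q\subset\Omega$ that minimizes $\|\mathrm{KD}_Q-\hat f\|$ up to an additive $1/N$.

For box cuts, the norm in step 5 is that of $\mathcal H$. For hyperplane cuts it is the supremum over $|y|\le\rho$, where $\rho=R\sqrt d+\sqrt{2\log N}$.

We set the parameters from two numbers $s\in[3,d]$ and $A\ge1$, with default values $(s,A)=(d,1)$. Put $\eta=\epsilon/(48d)$. Let $j_*$ be the largest integer $j\ge0$ with $A2^{sj}\le n\eta$, or $0$ if there is none. Take
$$\epsilon_\ell=\eta\,2^{-|\lfloor\ell/d\rfloor-j_*|/4},\qquad L=d\big(j_*+\lceil\tfrac12\log_2N\rceil\big).\tag{3}$$
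Since $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, we have $\sum_\ell\epsilon_\ell\le\epsilon/4$.

#### 3.2.1 Differential privacy

**Theorem 6 (DP).** *If $\sum_\ell\epsilon_\ell\le\epsilon/4$, Algorithm 1 is an $\epsilon$-DP tree mechanism.*

*Proof.* Regard the cuts as part of the seed. The queried sets are cells of the tree and one subset of each leaf, so they form a laminar family. For each $\ell$, a point lies in at most two of the sets queried for cells of depth $\ell$. Replacing a record therefore changes the logarithm of (1) by at most $4\sum_\ell\epsilon_\ell$. ∎

#### 3.2.2 Worst-case utility-privacy trade-off

**Theorem 7 (Worst-case trade-off of Algorithm 1).** *Use the default parameters. For every $P$, box cuts give*
$$\mathbb E\,\mathrm{MMD}(P,Q)\le C_{d,R}\,N^{-1/2-1/d},$$
*and hyperplane cuts give*
$$\mathbb E\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\le C\,d^{5/2}R\sqrt{\log(2+\rho)}\;N^{-1/2-1/d}.$$

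*Proof sketch.* The full proof is in Appendix C. Given the tree, the error of $\hat f$ is a sum of independent centered terms with two sources.

- *Noise.* A visited cell of depth $\ell$ contributes a term of size about $w_\ell/(n\epsilon_\ell)$.
- *Cuts.* A leaf contributes a term of size about $w_\ell\, n(B)/n$. The splitting rule keeps $n(B)$ of order $1/\epsilon_\ell$.

The dominant depth has about $N$ cells of width $N^{-1/d}$. Their terms add up to about $\sqrt N\cdot N^{-1/d}/N$. ∎

#### 3.2.3 Beyond worst-case utility-privacy trade-off

The following occupancy condition is essentially that of He (2026).

**Definition 8.** A dataset has *profile $(s,A)$* if, for each $j\ge0$, at most $A2^{sj}$ cells of depth $dj$ contain a record.

Every dataset has profile $(d,1)$. A dataset on a union of $r$ affine subspaces of dimension $s$ has profile $(s,rd^s)$. Indeed, the cells of depth $dj$ are defined by $d(2^j-1)$ hyperplanes, and these divide such a subspace into at most $(d2^j)^s$ parts.

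**Theorem 9 (Beyond worst-case trade-off of Algorithm 1).** *Let $P$ have profile $(s,A)$, use the parameters (3), and put*
$$\beta=R\,(dA)^{1/s}N^{-1/2-1/s}.$$

*(a) Box cuts give $\mathbb E\,\mathrm{MMD}(P,Q)\le C_{d,R}\,\beta$.*

*(b) With hyperplane cuts, $\hat f(y)$ is an unbiased estimate of $\mathrm{KD}_P(y)$ with standard deviation at most $Cd^2\beta$, for every $y$. Moreover,*
$$\mathbb E\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\le Cd^{5/2}\sqrt{\log(2+\rho)}\;\beta.$$

*(c) The function $\hat f$ has $O(N)$ terms in expectation and is computed in expected time $O(dn\log N)$.*

*With $L=d\lceil\log_2N\rceil$ and equal budgets $\epsilon_\ell=\epsilon/(4L+4)$, the same statements hold with $\beta\log(2N)$ in place of $\beta$. This choice needs no knowledge of $s$ or $A$.*

The proof is in Appendix C. If $s$ is bounded and $R,A$ are polynomial in $d$, the bounds in (b) fall below $N^{-1/2}$ once $N$ exceeds a polynomial in $d$.

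Part (c) concerns steps 1–4. For box cuts and fixed $d,R$, step 5 is a convex quadratic program on a grid of $\mathrm{poly}(N)$ points. We do not claim that step 5 takes time polynomial in $d$.

## 4 Lower bound for all trees and forests

**Theorem 10 (Lower bound for forests).** *Let $k\ge1$ and $1\le s\le d$ be integers, and let $\delta\le\epsilon/100$. Every $(\epsilon,\delta)$-DP $k$-forest mechanism has an input $P$ of profile $(s,1)$ with*
$$\mathbb E\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\ge\frac cs\,N^{-1/2}\,(400kN)^{-k/s}.$$
*The same holds if an arbitrary function is released in place of $\mathrm{KD}_Q$.*

*Proof sketch.* The full proof is in Appendix D. Place about $N$ clusters of about $1/\epsilon$ records at random grid points. After seeing the transcript, we partition the grid, once for each tree, into $O(kN)$ blocks so that every query of that tree cuts at most one block. Most clusters share no block with another cluster. Once we reveal their blocks and the remaining clusters, (1) factorizes and their positions become independent. By privacy, each position remains uncertain by about $N^{-k/s}$. These independent errors average to $N^{-1/2-k/s}$. ∎

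**Corollary 11.** *Fix $d\ge3$ and $R$, and let $0\le\delta\le\epsilon/100$. In both metrics, the optimal worst-case expected error of $(\epsilon,\delta)$-DP tree mechanisms is $\Theta(N^{-1/2-1/d})$. On inputs of profile $(s,1)$, for an integer $3\le s\le d$, it is $\Theta(N^{-1/2-1/s})$. A fixed number $k$ of trees can give worst-case error $N^{-1+o(1)}$ only if $k\ge d/2$.*

*Proof.* Combine Theorems 6, 9(a) and 10. ∎

## 5 Conclusions and future work

We determined the best accuracy that a private tree of counts can give for the Gaussian kernel density. It is attained by the ordinary adaptive KD-tree with one random cut per leaf. The exponent equals the one Ding et al. (2026) find for unrestricted mechanisms and the Matérn kernel with $\nu=1$. In this sense a tree can exploit only a limited part of the smoothness of the Gaussian.

We do not know whether Theorem 10 is sharp for $k\ge2$, or whether polynomially many trees in $d$ suffice for error $N^{-1+o(1)}$. It would also be useful to have a fitting step that runs in time polynomial in $d$ on data of low intrinsic dimension. We have not optimized the powers of $d$ or evaluated the algorithm experimentally.

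## A Some auxiliary results

We use four standard facts. For the first three see Vershynin (2018), and for the last see Latała and Oleszkiewicz (1994).

- **(F1)** For independent integrable random elements $X_i$ of a separable Banach space and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|\le C\,\mathbb E\|\sum_ig_iX_i\|$.
- **(F2)** If centered Gaussian processes satisfy $\mathbb E(G_y-G_{y'})^2\le\mathbb E(G'_y-G'_{y'})^2$ for all $y,y'$, then $\mathbb E\sup G\le\mathbb E\sup G'$.
- **(F3)** If $Z_1,\dots,Z_r$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i Z_i\le\max_i\mathbb EZ_i+C\sigma\sqrt{\log r}$.
- **(F4)** For Euclidean vectors $v_i$ and independent uniform signs $\sigma_i$, we have $\mathbb E|\sum_i\sigma_iv_i|\ge(\frac12\sum_i|v_i|^2)^{1/2}$.

**Lemma 12 (Maximal inequality).** *Let $X_i$ be finitely many independent random functions on $\mathbb R^d$. Suppose that, for random numbers $\alpha_i$ and random matrices $D_i$,*
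$$|X_i(y)|\le\alpha_i,\qquad |X_i(y)-X_i(y')|\le\alpha_i|D_i(y-y')|\qquad\text{for all }y,y'.$$
*Then*
$$\mathbb E\sup_{|y|\le\rho}\Big|\sum_i(X_i-\mathbb EX_i)(y)\Big|\le C\Big(\sum_i\mathbb E\big[\alpha_i^2\|D_i\|_F^2\big]+d\log(2+\rho)\sum_i\mathbb E\alpha_i^2\Big)^{1/2}.$$

*Proof.* By (F1) it suffices to bound $G_y=\sum_ig_iX_i(y)$. Condition on all $X_i,\alpha_i,D_i$, and compare $G$ with $G'_y=\sum_i\alpha_i\langle g_i',D_iy\rangle$, where the $g'_i$ are independent standard Gaussian vectors. By (F2), on any ball of radius one the expected supremum of $G$, and of $-G$, is at most
$$\mathbb E\Big|\sum_i\alpha_iD_i^{\mathsf T}g_i'\Big|\le\Big(\sum_i\alpha_i^2\|D_i\|_F^2\Big)^{1/2}.$$
Each such supremum is a $(\sum_i\alpha_i^2)^{1/2}$-Lipschitz function of $(g_i)$. The ball of radius $\rho$ is covered by at most $(1+2\rho)^d$ unit balls. Apply (F3), and remove the conditioning by Jensen's inequality. ∎

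**Lemma 13 (Kernel values determine position).** *For $x\in\mathbb R^s\times\{0\}^{d-s}$, define $F(x)\in\mathbb R^s$ by*
$$F_i(x)=\tfrac{\sqrt e}2\big(K(x,e_i)-K(x,-e_i)\big)=e^{-|x|^2/2}\sinh x_i.$$
*If $|x|,|x'|\le1/2$, then $|F(x)-F(x')|\ge|x-x'|/2$.*

*Proof.* On this ball $|\sinh x_i|\le1.1|x_i|$. The Jacobian therefore satisfies
$$v^{\mathsf T}DF(x)v=e^{-|x|^2/2}\Big(\sum_iv_i^2\cosh x_i-(x\cdot v)\sum_iv_i\sinh x_i\Big)\ge e^{-1/8}\Big(1-\frac{1.1}4\Big)|v|^2\ge\frac{|v|^2}2.$$
Integrate along the segment from $x'$ to $x$ with $v=x-x'$. ∎

Both lower bounds use $M$ *clusters*, each made of $m$ identical records, where
$$m=\lfloor1/\epsilon\rfloor,\qquad M=\lfloor n/m\rfloor.$$
The remaining $n-mM$ records are placed at the origin. Since $\epsilon\le1$ and $N\ge2$,
$$\frac1{2N}\le\frac mn\le\frac1N,\qquad \frac N2\le M\le2N,\qquad \frac{mM}n\ge\frac12.\tag{4}$$

## B Midpoint cuts

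**Proof of Theorem 4, upper bound.** Let $j=\lceil(2/d)\log_2N\rceil$ and take the complete tree of depth $dj$. For every internal cell of depth $\ell$, release $n(B^+)+\mathrm{Lap}(1/\epsilon_\ell)$, where
$$\epsilon_\ell=\frac{\epsilon}{12d}\,2^{-(j-\lfloor\ell/d\rfloor)/4}.$$
These budgets sum to at most $\epsilon/2$, which gives both privacy properties.

Let $\hat f$ be (2) with these noisy counts and without its last sum. The omitted sum has $\mathcal H$-norm at most $\sqrt d\,R2^{-j}$. The noise has expected squared norm at most
$$\frac2{n^2}\sum_{\ell<dj}\frac{2^\ell w_\ell^2}{\epsilon_\ell^2}\le\frac{C_{d,R}}{N^2}\sum_{i<j}2^{(d-2)i+(j-i)/2}\le\frac{C_{d,R}\,2^{(d-2)j}}{N^2}\le C_{d,R}\,4^{-j}.$$
Here we used $d\ge3$ and $2^{dj}\le2^dN^2$. Fitting $Q$ as in step 5 gives $\mathrm{MMD}(P,Q)\le2\|\hat f-\mathrm{KD}_P\|_{\mathcal H}+1/N$. Since $2^{-j}\le N^{-2/d}$, the bound follows. ∎

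For the lower bound, put $a=1/(2\sqrt d)$ and $b=1000M$. Let $w=R2^{-j}$ be the largest width of this form with $\lfloor a/w\rfloor^d\ge Mb$. Maximality gives $a/(2w)<2(Mb)^{1/d}$, so $w\ge c\,d^{-1/2}N^{-2/d}$.

Choose $Mb$ cells of depth $dj$ inside $[0,a]^d$. For each such cell $B$, let $x_B^\pm$ be its center shifted by $\pm(w/4)e_1$. Sort the cells by $K(x_B^-,e_1)$ and divide them into $M$ consecutive groups of size $b$.

Let $z=(z_1,\dots,z_M)$ select one cell from each group, independently and uniformly. The dataset $P_z^\pm$ has a cluster at $x^\pm_B$ for every selected cell $B$. Let $\mathbb P_\pm$ be the law of the transcript on $P_z^\pm$, averaged over $z$.

**Lemma 14 (The shift is hidden).** *The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/4$.*

*Proof.* We use the second moment method for mixtures (Ingster and Suslina, 2003). Write $T=(W,Y)$, where $W$ consists of the seed and the answers for cells of depth at most $dj$. The joint law of $(z,W)$ does not depend on the sign.

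Let $P_0$ consist only of the $n-mM$ records at the origin. Define a reference law $\mathbb P_0$ by drawing $W$ as under $\mathbb P_\pm$, and then drawing $Y$ given $W$ as if the input were $P_0$. By pure privacy, all transcript laws have the same null sets.

Fix a sign. Let $r_B$ be the likelihood ratio of $Y$ given $W$ between two inputs: $P_0$ with a cluster added at $x_B^\pm$, and $P_0$ itself. Group privacy, applied to $T$ and to $W$, gives $r_B\le e^2$.

Every query in $Y$ lies inside one cell of depth $dj$. By (1), adding clusters in any set $Z$ of cells therefore gives the conditional likelihood ratio $\prod_{B\in Z}r_B$. In particular, this product has conditional mean one given $W$ under $\mathbb P_0$, and
$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=\sum_z\Pr[z\mid W]\prod_{B\in z}r_B.$$
Let $z,z'$ be independent draws from $\Pr[\,\cdot\mid W]$. Since
$$\prod_{B\in z}r_B\prod_{B\in z'}r_B\le e^{2|z\cap z'|}\prod_{B\in z\cup z'}r_B,$$
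we obtain $1+\chi^2(\mathbb P_\pm\|\mathbb P_0)\le\mathbb E\,e^{2|z\cap z'|}$.

Moving one cluster changes the likelihood of $W$ by a factor of at most $e^2$. Hence, given $W$, $z$ and $z'_1,\dots,z'_{i-1}$, the probability that $z_i'=z_i$ is at most $e^2/b$. It follows that
$$\mathbb E\,e^{2|z\cap z'|}\le(1+e^4/b)^M\le\exp(e^4/1000)<1.06.$$
Each of $\mathbb P_\pm$ is thus within total variation distance $\frac12\sqrt{0.06}<1/8$ of $\mathbb P_0$. ∎

**Proof of Theorem 4, lower bound.** On $[0,a]^d$ we have
$$\partial_{x_1}K(x,e_1)=(1-x_1)K(x,e_1)\ge\tfrac12e^{-5/8}>\tfrac14.$$
By (4), $\mathrm{KD}_{P_z^+}(e_1)\ge\mathrm{KD}_{P_z^-}(e_1)+w/16$ for every $z$.

The groups are consecutive in sorted order, so the ranges of $K(x_B^-,e_1)$ within the groups have total length at most one. As $z$ varies, $\mathrm{KD}_{P_z^-}(e_1)$ therefore stays in an interval of length $m/n\le1/N$. Since $d\ge3$, this length is at most $w/32$ for $N\ge C_{d,R}$.

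The possible values for the two signs are then separated by a gap of at least $w/32$. Comparing $\mathrm{KD}_Q(e_1)$ with the midpoint of this gap is a test for the sign. By Lemma 14 it errs with average probability at least $3/8$, and each error forces a density error of at least $w/64$. Some input therefore has expected error at least $3w/512$. ∎

## C Random cuts

For a cell $B$ of depth $\ell$, write $w_B=w_\ell$ and $\epsilon_B=\epsilon_\ell$. The error of Algorithm 1 is controlled by
$$V=\mathbb E\Big[\sum_{B\text{ visited}}\frac{w_B^2}{\epsilon_B^2}+\sum_{B\text{ leaf}}w_B^2\,n(B)^2\Big].$$
Put $\lambda_\ell=w_\ell^2/\epsilon_\ell^2$. Call $B$ *heavy* if $n(B)\ge1/\epsilon_B$, and let $H_\ell$ be the number of heavy cells of depth $\ell$. Note that $H_\ell\le n\epsilon_\ell$.

**Lemma 15 (Size and cost of the tree).** *Suppose that $\lambda_{\ell+1}\le2\lambda_\ell$ for all $\ell<L$ and that $\sum_\ell\epsilon_\ell\le\epsilon/4$. Then at most $2N$ cells are visited in expectation, and*
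$$V\le20\lambda_0+80\sum_{\ell<L}\lambda_\ell H_\ell+n^2w_L^2.$$

*Proof.* Let $J_\ell$ be the expected number of visited cells of depth $\ell$. A visited cell that is not heavy is split with probability at most $e^{-2}/2<1/8$. Hence
$$J_0=1,\qquad J_{\ell+1}\le2H_\ell+J_\ell/4.$$
Summing gives $\sum_\ell J_\ell\le\frac43(1+N/2)\le2N$. Summing with weights $\lambda_{\ell+1}$ shows that $\Sigma=\sum_\ell\lambda_\ell J_\ell$ satisfies
$$\Sigma\le\lambda_0+4\sum_{\ell<L}\lambda_\ell H_\ell+\Sigma/2.$$

Consider a visited cell of depth $\ell<L$, and put $u=\epsilon_\ell n(B)$. It becomes a leaf with probability at most $\min(1,e^{3-u})$, and $u^2\min(1,e^{3-u})\le9$. Such leaves therefore contribute at most $9\Sigma$ to the second sum in $V$. Leaves of depth $L$ contribute at most $n^2w_L^2$. Thus $V\le10\Sigma+n^2w_L^2$. ∎

Both choices of budgets in Theorem 9 satisfy the hypotheses of Lemma 15.

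**Lemma 16 (Bound on $V$).** *If $P$ has profile $(s,A)$, the parameters (3) give $\sqrt V/n\le Cd\beta$. Equal budgets give $\sqrt V/n\le Cd\beta\log(2N)$.*

*Proof.* Put $\Delta=R^24^{-j_*}n/\eta$, and write $j=\lfloor\ell/d\rfloor$. For $j\ge j_*$,
$$\lambda_\ell H_\ell\le nw_\ell^2/\epsilon_\ell=\Delta\,2^{-7(j-j_*)/4}.$$
For $j<j_*$, every heavy cell contains a nonempty cell of depth $d(j+1)$. Since $s\ge3$, this gives $H_\ell\le A2^{s(j+1)}\le n\eta\,8^{-(j_*-j-1)}$. Also $\lambda_\ell=R^24^{-j_*}\eta^{-2}2^{5(j_*-j)/2}$. Therefore
$$\lambda_\ell H_\ell\le\lambda_\ell A2^{s(j+1)}\le8\Delta\,2^{-(j_*-j)/2}.$$
Each value of $j$ occurs for at most $d$ depths, so $\sum_\ell\lambda_\ell H_\ell\le Cd\Delta$.

If $j_*\ge1$, the last display with $\ell=0$ also gives $\lambda_0\le8\Delta$. If $j_*=0$, then $\lambda_0=\Delta/(n\eta)\le48d\Delta$. Finally, $n^2w_L^2\le n^2R^24^{-j_*}/N\le\Delta$. Lemma 15 now gives $V\le Cd\Delta$.

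The definition of $j_*$ gives $2^{-j_*}\le2(A/(n\eta))^{1/s}$. Substituting $n\eta=N/(48d)$ proves the first claim.

For equal budgets, let $\eta=\epsilon/(4L+4)$ and define $j_*$ and $\Delta$ from this $\eta$. The two bounds on $\lambda_\ell H_\ell$ still hold. We also have $\lambda_0=R^2/\eta^2$ and $w_L\le R/N$. Hence
$$\frac V{n^2}\le CR^2\Big(\frac{dA^{2/s}}{(n\eta)^{1+2/s}}+\frac1{(n\eta)^2}\Big).$$
Now use $1/(n\eta)\le Cd\log(2N)/N$ and $s\ge3$. ∎

**Proof of Theorems 7 and 9.** Condition on the tree built in step 1. Put $X_B=\xi_B\psi_B$ for internal cells and $X_B=(n(S_B)+\xi_B)\psi_B$ for leaves. These functions are conditionally independent. By (2) and Lemma 5,
$$\hat f-\mathrm{KD}_P=\frac1n\sum_{B\text{ visited}}\big(X_B-\mathbb E[X_B\mid\text{tree}]\big).\tag{5}$$

*(a)* We have $\|\partial_I\phi(x)\|_{\mathcal H}^2=\partial_I^x\partial_I^yK(x,y)|_{y=x}=1$. Thus $\|\psi_B\|_{\mathcal H}\le2^dR^{d-1}w_B$ for all visited cells. The terms of (5) are orthogonal in expectation, so
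$$\mathbb E\|\hat f-\mathrm{KD}_P\|_{\mathcal H}^2\le C_{d,R}V/n^2.$$
Since $P$ is a candidate in step 5, $\mathrm{MMD}(P,Q)\le2\|\hat f-\mathrm{KD}_P\|_{\mathcal H}+1/N$. Lemma 16 and $1/N\le\beta$ give the claim.

*(b)* The gradient and the Hessian of the Gaussian have operator norm at most one. Internal cells therefore satisfy the hypotheses of Lemma 12 with $\alpha_B=w_B|\xi_B|$ and $D_B=I_d$. Leaves satisfy them with
$$\alpha_B=2w_B\|\omega\|_1\big(n(B)+|\xi_B|\big),\qquad D_B=\omega^{\mathsf T}.$$
We have $\mathbb E\|\omega\|_1^2\le d^2$ and $\mathbb E[\|\omega\|_1^2|\omega|^2]\le d\,\mathbb E|\omega|^4\le3d^3$. Averaging over the tree,
$$\mathbb E\sum_B\alpha_B^2\le Cd^2V,\qquad \mathbb E\sum_B\alpha_B^2\|D_B\|_F^2\le Cd^3V.$$
The first bound, (5) and Lemma 16 give the pointwise statement. Lemma 12, applied given the tree, and Jensen's inequality give
$$\mathbb E\sup_{|y|\le\rho}|\hat f(y)-\mathrm{KD}_P(y)|\le Cd^{3/2}\sqrt{\log(2+\rho)}\,\sqrt V/n.$$
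On this ball, step 5 at most doubles the error and adds $1/N$. Outside it, $y$ is at distance at least $\sqrt{2\log N}$ from $\Omega$, so both $\mathrm{KD}_P(y)$ and $\mathrm{KD}_Q(y)$ lie in $[0,1/N]$. Lemma 16 completes the bound.

*(c)* By Lemma 15, at most $2N$ cells are visited in expectation. Each is described by $O(d)$ numbers. Each record takes part in at most $L=O(d\log N)$ coordinate comparisons and in one cut test of cost $O(d)$.

Theorem 7 is the case $(s,A)=(d,1)$, since $d^{1/d}<2$. ∎

## D Lower bound for trees and forests

A set $S$ *cuts* a block if it contains some but not all of its points. The next lemma is a variant of standard tree clustering (e.g., Frederickson, 1985).

**Lemma 17 (Blocks of a laminar family).** *Let $\mathcal S$ be a laminar family on a finite set $G$, and let $b\ge1$ be an integer. There is a partition of $G$ into at most $|G|/b+1$ blocks, each of size less than $2b$, such that every $S\in\mathcal S$ cuts at most one block.*

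*Proof.* Start from singletons, and call a block *small* if it has fewer than $b$ points. Process the sets of $\mathcal S\cup\{G\}$ in order of increasing size. When processing $S$, merge two small blocks inside $S$ for as long as there are two.

Every set processed before $S$ is contained in $S$ or disjoint from it. So $S$ cuts no block at the time it is processed. Afterwards it contains at most one small block, and blocks that are not small never change. Hence $S$ cuts at most one final block. Every block has size less than $2b$, and at most one is small at the end. ∎

**The hard inputs.** Put
$$\Lambda=100kM,\qquad q=\big\lceil(100(2\Lambda)^k)^{1/s}\big\rceil,\qquad \gamma=\frac1{2q\sqrt s}.$$
Let $G=\{\gamma,2\gamma,\dots,q\gamma\}^s\times\{0\}^{d-s}$. Its points have norm at most $1/2$ and are $\gamma$-separated, and $|G|\ge100(2\Lambda)^k$.

Draw $X=(X_1,\dots,X_M)$ uniformly from $G^M$, and let $P_X$ have a cluster at each $X_i$. Every such dataset has profile $(s,1)$. Let $T$ be the transcript on $P_X$, and let $X_{-i}$ denote all positions except $X_i$.

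**Lemma 18 (Positions are hard to guess).** *Suppose that $\Gamma\subseteq G$ is a function of $(T,X_{-i})$ and always has size at most $\theta|G|$. Then $\Pr[X_i\in\Gamma]\le e(\theta+0.01)$.*

*Proof.* Let $T^0$ be the transcript when cluster $i$ is moved to the origin. Applying group privacy for each value of $X$ gives
$$\Pr[X_i\in\Gamma(T,X_{-i})]\le e\Pr[X_i\in\Gamma(T^0,X_{-i})]+e\delta/\epsilon.$$
The position $X_i$ is uniform and independent of $(T^0,X_{-i})$, and $\delta/\epsilon\le0.01$. ∎

The transcript determines $k$ laminar families on $G$. Apply Lemma 17 to each with $b=\lceil|G|/\Lambda\rceil$, making all choices by a fixed rule. This gives $k$ partitions, each with at most $2\Lambda$ blocks of size at most $4|G|/\Lambda$. Their common refinement has at most $(2\Lambda)^k\le|G|/100$ parts, which we call *atoms*.

Call $i$ *isolated* if, in each of the $k$ partitions, no other cluster lies in the block of $X_i$. Let $\mathcal F$ be the information consisting of $T$, the atom of every $X_i$, and the exact position of every non-isolated cluster. The atoms determine which indices are isolated.

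**Lemma 19 (Conditional independence).** *Given $\mathcal F$, the positions $X_1,\dots,X_M$ are independent. If $X'$ is a conditionally independent copy of $X$ given $\mathcal F$, then $\Pr[X_i\ne X_i']\ge0.8$ for every $i$.*

*Proof.* Given $\mathcal F$, the non-isolated positions are fixed. The isolated positions range over the product of their atoms, with law proportional to $\mathcal L_T(P_X)$.

Consider a query $S_t$ and the partition belonging to its family. The query cuts at most one block, and that block holds at most one isolated cluster. For every other cluster, membership in $S_t$ is determined by $\mathcal F$. Each factor of (1) thus depends on at most one isolated position, which proves independence.

If $i$ is not isolated, then $X_i$ lies in one of the blocks that contain the other clusters. Their union is a function of $(T,X_{-i})$ and has size at most $kM\cdot4|G|/\Lambda=0.04|G|$. By Lemma 18, this event has probability at most $0.05e$.

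Next, fix an order on $G$. In each atom, take the first point that maximizes $\mathcal L_T(P_X)$ as a function of $X_i$, with $X_{-i}$ held fixed. These points form a set $\Gamma(T,X_{-i})$ of size at most $0.01|G|$.

For isolated $i$, let $\mu_i$ be the law of $X_i$ given $\mathcal F$. By independence, it is also the law of $X_i$ given $\mathcal F$ and $X_{-i}$. So the point of $\Gamma$ in the atom of $X_i$ is almost surely the first mode of $\mu_i$. Since $\sum_x\mu_i(x)^2\le\max_x\mu_i(x)$, Lemma 18 gives
$$\Pr[i\text{ isolated},\ X_i=X_i']\le\Pr[X_i\in\Gamma]\le0.02e.$$
Altogether, $\Pr[X_i=X_i']\le0.07e<0.2$. ∎

**Proof of Theorem 10.** Let $f$ be the released function, and let $F$ be the map of Lemma 13. Let $\bar F(X)$ be the average of $F$ over $P_X$. Define $\hat F\in\mathbb R^s$ by $\hat F_i=\frac{\sqrt e}2(f(e_i)-f(-e_i))$. Then
$$|\hat F-\bar F(X)|\le\sqrt{es}\,\|f-\mathrm{KD}_{P_X}\|_\infty.$$
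The pairs $(X,T)$ and $(X',T)$ have the same law, and $\hat F$ is a function of $T$. By the triangle inequality,
$$\mathbb E|\hat F-\bar F(X)|\ge\frac12\mathbb E|\bar F(X)-\bar F(X')|=\frac m{2n}\,\mathbb E\Big|\sum_{i=1}^Mv_i\Big|,\qquad v_i=F(X_i)-F(X_i').$$
Given $\mathcal F$, the vectors $v_i$ are independent and symmetric. Using (F4), the Cauchy–Schwarz inequality, and Lemmas 13 and 19,
$$\mathbb E\Big|\sum_iv_i\Big|\ge\frac1{\sqrt{2M}}\sum_i\mathbb E|v_i|\ge\frac{M}{\sqrt{2M}}\cdot0.8\cdot\frac\gamma2\ge\frac{\gamma\sqrt M}4.$$
By (4) we have $q\le200(400kN)^{k/s}$, and therefore
$$\mathbb E\|f-\mathrm{KD}_{P_X}\|_\infty\ge\frac{m\gamma\sqrt M}{8n\sqrt{es}}\ge\frac cs\,N^{-1/2}(400kN)^{-k/s}.$$
The left side is an average over $X$, so some input $P_X$ satisfies the same bound. ∎
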